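# Optimal Estimation of a Common Covariance from Many Subjects with Few Samples Each

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies often seek the covariance that all subjects share, although each subject adds noise with its own distribution. Zhitnikov, Mulayoff and Michaeli (2018) proved that this matrix can be estimated consistently when the noise covariances are bounded and every subject's covariance is known exactly. We determine the minimax rate for $m$ subjects with $n$ samples each, including the case $n=\infty$ of known covariances. In entrywise loss, our upper and lower bounds match up to constants in $m$, $n$ and the dimension, and the estimator runs in polynomial time. Almost sure consistency holds with unbounded noise and with diversity in only finitely many directions. Under a kurtosis bound, it is possible exactly when $n\to\infty$, however slowly. For Gaussian subjects, one sample each suffices. We also prove that the original estimator is suboptimal, even with known covariances.

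## 1. Introduction

Averaging the covariance matrices of a group of subjects does not remove subject-specific noise, because every noise covariance is positive semidefinite (PSD). Zhitnikov et al. (2018) therefore proposed to estimate the common covariance from the lower envelope of the subjects' quadratic forms, extracting one eigenvector at a time. Their Theorem 1 gives almost sure convergence of this greedy estimator, provided that the noise covariances are uniformly bounded and can be arbitrarily small in every direction. It gives no rate, and it takes the subjects' covariances as known. The latter assumption matters. A minimum over many sample variances selects the largest downward fluctuation, so adding subjects can make the estimate worse.

Along a single direction, the task is to find the endpoint of a distribution observed with error. Goldenshluger & Tsybakov (2004) and Brunel et al. (2021) studied endpoint and support estimation for additive errors of known law, by correcting an extreme observation. Here the error law is unknown and differs between subjects. Belomestny et al. (2019) estimated the covariance of a Gaussian vector under unknown additive noise, a setting that includes Gaussian subjects with $n=1$. Their entrywise rate is $(\log(m/\log(ed)))^{-1+\beta/2}$, where $\beta\in(0,2)$ describes the noise class. Work on populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019) showed that many subjects can compensate for short records. Its guarantees are in Wasserstein distance, which does not by itself control an endpoint.

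In this paper we find the optimal rate. Suppose that the noise variance in each direction is at most $\epsilon$ with probability at least $c_0\epsilon^\gamma$. In fixed dimension, under a kurtosis bound, the minimax error is of order

$$
m^{-1/\gamma}+\frac{\log^2(en)}{\sqrt n\,\min\{n,\log(em)\}^{3/2}}.
$$

A large group thus reduces the error far below the single-subject accuracy $n^{-1/2}$, down to a floor of order $(\log(en)/n)^2$. For Gaussian subjects, $n$ is replaced by $\max\{n,\log(em)\}$. The floor then disappears, and $n=1$ gives the rate $(\log\log m/\log m)^2$.

Our tools come from nonsmooth functional estimation. They are unbiased estimation of polynomials and moment matching (Lepski et al., 1999), sample splitting with truncation (Cai & Low, 2011), and the extremal growth of Chebyshev polynomials (Wu & Yang, 2019).

## 2. Problem formulation

We use the additive model of Zhitnikov et al. (2018),

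$$
x_j=u+v_j\in\mathbb R^d,\qquad \Sigma_{x_j}=\Sigma_u+\Sigma_{v_j},\qquad j=1,\dots,m. \tag{1}
$$

The law of $u$ is the same for all subjects. The noise $v_j$ is independent of $u$ and has law $P_j$, where $P_1,P_2,\dots$ are i.i.d. random laws. All these laws are centered and have finite covariance. Given the $P_j$, we observe independent samples $x_{j1},\dots,x_{jn}$ of each $x_j$. By $n=\infty$ we mean that $\Sigma_{x_j}$ itself is observed. We write $\mathbb E_j,\mathbb P_j$ for conditioning on $P_j$.

For finite $n$ only, we assume that for a known $\kappa>3$, almost surely,

$$
\mathbb E_j(q^Tx_j)^4\le\kappa\,(q^T\Sigma_{x_j}q)^2\quad\text{for all }q. \tag{2}
$$

The model is *Gaussian* if $u$ and all $P_j$ are Gaussian, in which case (2) holds.

We measure the diversity of the noise on a set $\mathcal Q$ of unit vectors by

$$
p_{\mathcal Q}(\epsilon)=\inf_{q\in\mathcal Q}\mathbb P(q^T\Sigma_{v_1}q\le\epsilon).
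$$

Two choices of $\mathcal Q$ are the unit sphere $\mathcal S$ and the finite set

$$
\mathcal E=\{e_i\}\cup\{(e_i+e_l)/\sqrt2:i<l\}.
$$

Fix $\gamma>0$ and $c_0\in(0,1]$. Let $\mathcal F(\mathcal Q)$ be the class of the above models with operator norm $\|\Sigma_u\|\le1$ and

$$
p_{\mathcal Q}(\epsilon)\ge c_0\epsilon^\gamma,\qquad 0<\epsilon\le1. \tag{3}
$$

Let $\mathcal G(\mathcal Q)$ be its Gaussian subclass. No upper bound is placed on $\Sigma_{v_j}$.

For a class $\mathcal C$, the minimax error $R_{\rm op}(\mathcal C)$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P(\|\hat\Sigma_u-\Sigma_u\|>r)\le1/4$ throughout $\mathcal C$. We define $R_{\max}$ in the same way using the largest absolute entry. Constants in $\lesssim$ and $\asymp$ depend only on $\gamma,c_0,\kappa$.

## 3. Common covariance estimation

Assume for now that $\|\Sigma_u\|\le1$. Fix a unit vector $q$ and put

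$$
\theta=q^T\Sigma_uq,\qquad \tau_j=q^T\Sigma_{x_j}q\ge\theta,\qquad Y_{ji}=(q^Tx_{ji})^2.
$$

The idea is to test whether the distribution of $\tau_j$ has mass below a level $t$, without identifying the subjects responsible. The Chebyshev polynomial $T_K$ is bounded by one on $[-1,1]$ and grows quickly outside this interval. We use it to build a statistic whose conditional mean is bounded for $\tau_j\ge t$ and large for $\tau_j$ slightly below $t$. The first level at which the group average becomes large estimates $\theta$.

Given a finite set $\mathcal Q$ of directions and a failure probability $\alpha\in(0,1]$, set

$$
s=\lceil\log(4|\mathcal Q|/\alpha)\rceil,\qquad N=m/s,\qquad L=\log(eN),\qquad \mathcal T=N^{-1}\mathbb Z\cap[0,2].
$$

We construct three upper confidence bounds for $\theta$.

**A. Order statistic.** Let $\bar Y_j$ be the mean of $Y_{j1},\dots,Y_{jn}$, and let $\eta=\sqrt{2\kappa(L+1)/n}$. For $n=\infty$, set $\bar Y_j=\tau_j$ and $\eta=0$. Define $\hat\theta^A$ as the $s$th smallest $\bar Y_j$, plus $\eta$. This is a version of the lower envelope of Zhitnikov et al. (2018).

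**B. Polynomial statistic.** For finite $n$, set

$$
k=\lfloor n/2\rfloor,\qquad K=\Big\lfloor\min\Big\{\frac L{20},\frac k{160\kappa}\Big\}\Big\rfloor.
$$

We use this statistic only if $K\ge1$, and then put $w=\sqrt{160\kappa K/k}\le1$. Write

$$
g(z)=T_K\big(1+(t-z)/w\big)=\sum_{r=0}^K g_rz^r.
$$

Let $U_r$ be the average of $\prod_{i\in I}Y_{ji}$ over the $r$-element subsets $I$ of $\{1,\dots,k\}$, and let $G=\sum_rg_rU_r$. Let $\tilde G$ be $G$ clipped to $[-e^{5K},e^{5K}]$. With $\bar Y_j'$ the mean of $Y_{j,k+1},\dots,Y_{j,2k}$, define

$$
Z_j(t)=\tilde G\cdot\mathbf 1\{\bar Y_j'\le t+w\}. \tag{4}
$$

**C. Gaussian statistic.** If $n$ is finite and the model is known to be Gaussian, we also use $K=\lfloor L/20\rfloor$, $w=1$ and

$$
Z_j(t)=\sum_{r=0}^K c_{K,r}\,e^{rt}\cos\big(\sqrt{2r}\,q^Tx_{j1}\big),\qquad\text{where } T_K(z)=\sum_r c_{K,r}z^r. \tag{5}
$$

The estimates $\hat\theta^B$ and $\hat\theta^C$ are obtained from (4) and (5), respectively, as

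$$
\min\Big\{t\in\mathcal T:\frac1m\sum_{j=1}^mZ_j(t)>3\Big\},\qquad\min\emptyset=\infty. \tag{6}
$$

> **Algorithm 1.** Take $\mathcal Q=\mathcal E$ for entrywise loss. For operator loss, take a $1/4$-net of $\mathcal S$ with at most $9^d$ points.
>
> 1. For each $q\in\mathcal Q$, let $\hat\theta(q)$ be the minimum of $1$ and those of $\hat\theta^A,\hat\theta^B,\hat\theta^C$ that are in use. If $N<2000$, set $\hat\theta(q)=1$ instead.
> 2. If $\mathcal Q=\mathcal E$, return the symmetric matrix with $q^T\hat\Sigma_uq=\hat\theta(q)$ on $\mathcal E$. Otherwise return a PSD minimizer of $\max_{q\in\mathcal Q}|q^T\hat\Sigma_uq-\hat\theta(q)|$.

### 3.1. Practical implementation

The algorithm uses neither $\gamma$ nor $c_0$. For $\mathcal Q=\mathcal E$, Step 2 is polarization, as in Belomestny et al. (2019). The diagonal entries are $\hat\theta(e_i)$, and the other entries are

$$
\hat\theta\big((e_i+e_l)/\sqrt2\big)-\tfrac12\big(\hat\theta(e_i)+\hat\theta(e_l)\big).
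$$

The $U_r$ are normalized elementary symmetric polynomials, computable in $O(nK)$ operations per subject and direction. This version therefore takes a number of arithmetic operations polynomial in $m,n,d$. The net version is exponential in $d$.

If $0\le\hat\theta(q)-q^T\Sigma_uq\le r$ on $\mathcal Q$, polarization has entrywise error at most $r$. The net version has operator error at most $4r$, because $\|M\|\le2\max_{q\in\mathcal Q}|q^TMq|$ for symmetric $M$ (Vershynin, 2018, Chapter 4). It thus suffices to analyze one direction.

### 3.2. Optimal rates and group consistency

For any $N\ge1$, with $L=\log(eN)$, define

$$
\rho(N,n)=N^{-1/\gamma}+\frac{\log^2(en)}{\sqrt n\,\min\{n,L\}^{3/2}},\qquad \rho_G(N,n)=\rho\big(N,\max\{n,L\}\big).
$$

For $n=\infty$, both are defined as $N^{-1/\gamma}$.

**Theorem 1 (Minimax rates).** *Let $1\le n\le\infty$ and $d\ge1$. If $m\ge\log(ed)$, then*

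$$
R_{\max}(\mathcal F(\mathcal E))\asymp\rho\Big(\frac m{\log(ed)},n\Big). \tag{7}
$$

*If $m\ge d$, then*

$$
\rho(m,n)\lesssim R_{\rm op}(\mathcal F(\mathcal S))\lesssim\rho(m/d,n). \tag{8}
$$

*Both statements also hold with $\mathcal G,\rho_G$ in place of $\mathcal F,\rho$. Algorithm 1 with $\alpha=1/4$ attains all the upper bounds.*

The two sides of (8) have the same order for every fixed $d$. They also match uniformly in $d$ when $m\ge d\max\{d,n^{2\gamma}\}$.

For consistency we need neither (3) nor a bound on $\Sigma_u$. Take $\mathcal Q=\mathcal E$ and $\alpha=m^{-2}$, and allow $n=n_m$ to vary. Put $B=\sqrt{\min\{n,L\}}$, or $B=\sqrt L$ for the Gaussian version. For large $m$, run Algorithm 1 on the data divided by $\sqrt B$, and let $\hat\Sigma_u^m$ be $B$ times its output.

**Theorem 2 (Group consistency).** *Fix a model (1) with arbitrary $\Sigma_u$, and assume $p_{\mathcal E}(\epsilon)>0$ for all $\epsilon>0$. Then $\hat\Sigma_u^m\to\Sigma_u$ almost surely in each of these cases:*

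1. *$n=\infty$;*
2. *(2) holds and $n_m\to\infty$;*
3. *the model is Gaussian, $n_m\ge1$ is arbitrary, and the Gaussian version is used.*

*If $n_m\not\to\infty$, no estimator is consistent at every model in $\mathcal F(\mathcal S)$.*

Case 1 is the setting of Zhitnikov et al. (2018). Their boundedness assumption is removed, and their diversity assumption is needed in only $d(d+1)/2$ directions.

The proofs rely on three lemmas, in which $\theta\le1$, $N\ge2000$, $q\in\mathcal Q$ and $p=p_{\mathcal Q}$. We also use a standard bound (Maurer, 2003). The mean $\bar Y$ of any $k$ of the $Y_{ji}$ satisfies

$$
\mathbb P_j\big(\bar Y<(1-a)\tau_j\big)\le e^{-ka^2/(2\kappa)},\qquad 0\le a\le1. \tag{9}
$$

This is trivial if $\tau_j=0$. Otherwise it follows from $\mathbb E_je^{-\lambda Y_{j1}}\le\exp(-\lambda\tau_j+\lambda^2\kappa\tau_j^2/2)$ with $\lambda=a/(\kappa\tau_j)$.

**Lemma 1.** *We have $\mathbb P(\hat\theta^A<\theta)\le e^{-s}$. If $0<\epsilon\le1$ and $p(\epsilon)\ge16/N$, then $\mathbb P(\hat\theta^A>\theta+\epsilon+3\eta)\le e^{-s}$.*

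*Proof.* The event $\bar Y_j<\theta-\eta$ is empty if $\eta>1$ or $n=\infty$. Otherwise $\theta-\eta\le(1-\eta)\tau_j$, so by (9) its probability is at most $e^{-L-1}=e^{-2}/N$. It occurs for at least $s$ subjects with probability at most $\binom ms(e^{-2}/N)^s\le e^{-s}$.

If $\tau_j\le\theta+\epsilon\le2$, Chebyshev's inequality gives $\mathbb P_j(\bar Y_j\le\tau_j+2\eta)\ge1/2$. The number of subjects with $\bar Y_j\le\theta+\epsilon+2\eta$ is therefore binomial with mean at least $mp(\epsilon)/2\ge8s$. By Chernoff's bound, it is below $s$ with probability at most $e^{-s}$. ∎

**Lemma 2.** *For $t\in[0,2]$, each of (4) and (5), with its own $K$ and $w$, satisfies $|Z_j(t)|\le e^{5K}$ and*

$$
|\mathbb E_jZ_j(t)|\le2\qquad\text{if }\tau_j\ge t, \tag{10}
$$

$$
\mathbb E_jZ_j(t)\ge\tfrac14e^{K\sqrt{(t-\tau_j)/w}}-\tfrac12\qquad\text{if }t-w\le\tau_j\le t. \tag{11}
$$

*Proof.* Write $\tau=\tau_j$. For $z\in[0,1]$ we have $\cosh\sqrt z\le1+z$, and hence

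$$
T_K(1+z)\ge\cosh(K\sqrt z)\ge\max\big\{1,\tfrac12e^{K\sqrt z}\big\}. \tag{12}
$$

The recurrence $T_{K+1}(z)=2zT_K(z)-T_{K-1}(z)$ gives $\sum_r|c_{K,r}|\le3^K$, and $|T_K(z)|\le7^K$ for complex $|z|\le3$.

For (5), it follows that $|Z_j(t)|\le3^Ke^{2K}\le e^{5K}$. The Gaussian characteristic function gives $\mathbb E_jZ_j(t)=T_K(e^{t-\tau})$. This proves (10). Inequality (11) follows from (12) and $e^z\ge1+z$.

For (4), the bound on $|Z_j(t)|$ holds by construction. If $\tau>t+2w$, then $t+w<(1-w/4)\tau$, since $t+2w\le4$. By (9), the indicator in (4) equals one with probability at most $e^{-kw^2/(32\kappa)}=e^{-5K}$. Thus $|\mathbb E_jZ_j(t)|\le1$.

Now let $t-w\le\tau\le t+2w$, and expand $g(z)=\sum_rb_r(z-\tau)^r$. Cauchy's estimate on the circle $|z-\tau|=w$ gives $|b_r|\le7^Kw^{-r}$. By the binomial formula, the linear map $z^r\mapsto U_r$ sends $(z-\tau)^r$ to

$$
W_r=\binom kr^{-1}\sum_{|I|=r}\prod_{i\in I}(Y_{ji}-\tau).
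$$

Hence $G=\sum_rb_rW_r$ and $\mathbb E_jG=g(\tau)$. Products over different sets $I$ are orthogonal under $\mathbb P_j$. Since $\operatorname{Var}_jY_{j1}\le16\kappa$ and $\binom kr\ge(k/K)^r$ for $r\le K$,

$$
\mathbb E_jG^2\le49^K\sum_{r=0}^K\Big(\frac{16\kappa K}{kw^2}\Big)^r\le2\cdot49^K\le e^{5K}.
$$

Consequently $|\mathbb E_j\tilde G-g(\tau)|\le e^{-5K}\mathbb E_jG^2\le1$.

The two factors in (4) are independent under $\mathbb P_j$. For $\tau\in[t,t+2w]$ we have $|g(\tau)|\le1$, which completes (10). For $\tau\in[t-w,t]$, Chebyshev's inequality shows that the indicator equals one with probability at least $1-4\kappa/(kw^2)\ge1/2$. As $g(\tau)\ge1$, we obtain $\mathbb E_jZ_j(t)\ge(g(\tau)-1)/2$. Now (12) gives (11). ∎

**Lemma 3.** *Let $\hat\theta$ be $\hat\theta^B$ or $\hat\theta^C$, and put*

$$
\Delta(\epsilon)=\epsilon+\frac w{K^2}\log^2\frac{28}{p(\epsilon)}+\frac1N.
$$

*With probability at least $1-e^{-s}$, we have $\hat\theta\ge\theta$, and $\hat\theta\le\theta+\Delta(\epsilon)$ for every $\epsilon>0$ with $\Delta(\epsilon)\le w$.*

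*Proof.* We have $e^{10K}\le\sqrt{eN}\le2\sqrt N$. By Hoeffding's inequality, all averages in (6) differ from their expectations by less than $1$, except with probability at most

$$
2(2N+1)e^{-s\sqrt N/4}\le e^{-s}.
$$

Assume this event. By (10), no $t\le\theta$ satisfies the inequality in (6).

If $\Delta(\epsilon)\le w$, choose $t\in\mathcal T$ between $\theta+\Delta(\epsilon)-1/N$ and $\theta+\Delta(\epsilon)$. Every subject has $\tau_j\ge\theta\ge t-w$, so Lemma 2 gives

$$
\mathbb E_jZ_j(t)\ge-2+\frac7{p(\epsilon)}\mathbf 1\{\tau_j\le\theta+\epsilon\}.
$$

Thus $\mathbb EZ_j(t)\ge5$. The average at $t$ exceeds $3$, so $\hat\theta\le t$. ∎

*Proof of Theorem 1, upper bounds.* We have $s\asymp\log(ed)$ for $\mathcal E$, and $s\lesssim d$ for the net. The rates are nonincreasing in $N$ up to constants, and change by at most a constant factor when $N$ does. If $N$ is bounded, the trivial bound $0\le\hat\theta(q)-\theta\le1$ suffices. We may therefore assume that $N$ exceeds a large constant, and bound each directional error by a multiple of $\rho(N,n)$ or $\rho_G(N,n)$. The exceptional events in Lemmas 1 and 3 have total probability at most $4|\mathcal Q|e^{-s}\le\alpha$.

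Lemma 1 with $\epsilon=(16/(c_0N))^{1/\gamma}$ gives

$$
0\le\hat\theta(q)-\theta\lesssim N^{-1/\gamma}+\sqrt{L/n}. \tag{13}
$$

This settles $n=\infty$. For finite $n$, put $\ell=\log(en)$ and $H=\min\{n,L\}$, and let $C_1\ge2$ be a large constant.

Suppose that $H\ge C_1\ell$. For statistic B we have $K\asymp H$ and

$$
b:=w/K^2\asymp n^{-1/2}H^{-3/2}\ge n^{-2}.
$$

Also $b\le1$ and $1/N=e^{1-L}\le n^{-2}\lesssim b$. By (3),

$$
\Delta(b)\lesssim b\ell^2\lesssim w/C_1^2,
$$

with constants independent of $C_1$ once it is large. We can thus fix $C_1$ so that Lemma 3 applies. The resulting error is $\lesssim b\ell^2\lesssim\rho(N,n)$.

Suppose that $H<C_1\ell$. If $H=n$, then $n$ is bounded and $\rho(N,n)\gtrsim1$. If $H=L$, then $\sqrt{L/n}\le C_1^2\ell^2/(\sqrt nL^{3/2})$, and (13) suffices.

In the Gaussian case it remains to treat $n<L$. Use statistic C with $\epsilon=K^{-2}$. Then $\Delta(\epsilon)\lesssim\log^2(eL)/L^2$, so $\Delta(\epsilon)\le w=1$ for large $N$. Lemma 3 gives an error $\lesssim\rho_G(N,n)$. ∎

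*Proof of Theorem 2, convergence.* Both $N$ and $B$ tend to infinity, and $B/N\to0$. For large $m$, the rescaled common covariance has norm at most one. The rescaled model has diversity $p_{\mathcal E}(\epsilon)$ at level $\epsilon/B$.

Fix $\epsilon\in(0,1)$ and let $m$ be large. If $B\eta\le\epsilon$, which includes $n=\infty$, Lemma 1 bounds the error in the original units by $4\epsilon$.

Otherwise use statistic B in Case 2 and statistic C in Case 3. In both cases $K\asymp B^2$ and $w\gtrsim\min\{\eta,1\}$. Hence $Bw\ge c\epsilon$ for a constant $c\in(0,1]$. In the rescaled model,

$$
B\,\Delta\Big(\frac{c\epsilon}{2B}\Big)\le\frac{c\epsilon}2+\frac B{K^2}\log^2\frac{28}{p_{\mathcal E}(c\epsilon/2)}+\frac BN\le c\epsilon\le Bw
$$

for large $m$. Lemma 3 bounds the error in the original units by $\epsilon$.

Thus, for all large $m$, the entrywise error exceeds $4\epsilon$ with probability at most $m^{-2}$. The Borel–Cantelli lemma, applied to a sequence $\epsilon\downarrow0$, completes the proof. ∎

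## 4. Lower bounds

Next we prove the remaining assertions of both theorems. We need two distributions with many equal moments and different left endpoints. Write $[x]$ for the unit mass at $x$.

**Lemma 4.** *There is $\omega_0\in(0,1/4]$, depending only on $\gamma$, with $(2\omega_0)^\gamma\le1/4$ and the following property. For an integer $J\ge1$ and $0<\omega\le\omega_0$, put*

$$
b=\omega/J^2,\qquad\delta=\min\{\omega,\,(\gamma/8)^2\,b\log^2(1/b)\}.
$$

*There are probability measures $\nu_0$ on $[0,\omega]$ and $\nu_1$ on $\{-\delta\}\cup[0,\omega]$ with the same first $J$ moments, such that both give mass at least $1/2$ to $0$, and $\nu_1(\{-\delta\})\ge2\delta^\gamma$.*

*Proof.* Let $z_i=\omega(1-\cos(i\pi/J))/2$ for $0\le i\le J$. Lagrange interpolation gives weights $\lambda_i$, of sign $(-1)^i$, such that $f(-\delta)=\sum_i\lambda_if(z_i)$ for every polynomial $f$ of degree at most $J$. Taking $f=1$ and $f(z)=T_J(1-2z/\omega)$ yields $\sum_i\lambda_i=1$ and

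$$
\Lambda:=\sum_i|\lambda_i|=T_J(1+2\delta/\omega)\le e^{2\sqrt{\delta/b}}\le b^{-\gamma/4}.
$$

With $\lambda_i^\pm$ the positive and negative parts, define

$$
\nu_0=\frac{[0]}2+\frac{\sum_i\lambda_i^+[z_i]}{\Lambda+1},\qquad
\nu_1=\frac{[0]}2+\frac{[-\delta]+\sum_i\lambda_i^-[z_i]}{\Lambda+1}.
$$

These are probability measures with the same first $J$ moments. Since $b\le\omega_0$, a small enough $\omega_0$ ensures $\delta\le\sqrt b$ and $\nu_1(\{-\delta\})\ge b^{\gamma/4}/2\ge2b^{\gamma/2}\ge2\delta^\gamma$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Take $D=d$ for (7) and $D=1$ for (8). In both cases, each direction in which (3) is required has at most two nonzero entries among its first $D$ coordinates. In this proof, set

$$
N=\frac m{\log(eD)},\qquad L=\log(eN),\qquad\xi=\frac{\log(1+D/4)}m.
$$

Then $\xi\le1$ and $\xi\asymp1/N$.

We use the standard reduction to testing against a mixture (Tsybakov, 2009). Suppose that models $0,1,\dots,D$ are such that $\Sigma_u$ in each model $i\ge1$ differs from that in model $0$ by $\delta$ in some entry. Let $F_i$ be the likelihood ratio of model $i$ to model $0$ for one subject. Suppose that under model $0$,

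$$
\mathbb EF_i^2\le1+\xi,\qquad\mathbb EF_iF_l=1\quad(i\ne l). \tag{14}
$$

For $m$ subjects, the uniform mixture of models $1,\dots,D$ then has $\chi^2$-divergence at most $((1+\xi)^m-1)/D\le1/4$ from model $0$. Its total variation distance from model $0$ is thus at most $1/4$. An estimator with error below $\delta/2$ with probability at least $3/4$ in every model would force this distance to be at least $1/2$. The minimax error is therefore at least $\delta/2$ in either norm.

*Step 1: rare subjects.* Put $\delta=(\xi/4)^{1/\gamma}$. In model $0$, a subject is active with probability $\xi$. An active subject draws independent fair bits $a_1,\dots,a_D$, and an inactive one has all $a_l=0$. All laws are Gaussian, with

$$
\Sigma_{x_j}=I-\delta\sum_{l\le D}a_le_le_l^T,\qquad\Sigma_u=I-\delta\sum_{l\le D}e_le_l^T.
$$

In model $i$, force $a_i=0$ and omit the $i$th term from the sum in $\Sigma_u$.

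In every model, the noise variance in a required direction is at most $\delta$, and it vanishes with probability at least $\xi/4=\delta^\gamma$. Thus (3) holds. Reveal the activity indicators and the bits, which can only help an estimator. Then $F_i=1$ for inactive subjects and $F_i=2\cdot\mathbf 1\{a_i=0\}$ for active ones, so (14) holds. This gives a lower bound of order $N^{-1/\gamma}$ for every $n\le\infty$.

*Step 2: Gaussian sampling error.* Let $n<\infty$. Apply Lemma 4 with

$$
J=\lceil\log(2/\xi)\rceil\asymp L,\qquad\omega=\omega_0\sqrt{\min\{1,J/n\}}.
$$

Take Gaussian models with $\Sigma_{x_j}=I+\sum_{l\le D}a_le_le_l^T$, where the $a_l$ are independent. In model $0$, all $a_l\sim\nu_0$ and $\Sigma_u=I$. In model $i$, instead $a_i\sim\nu_1$ and $\Sigma_u=I-\delta e_ie_i^T$.

The noise variance in a required direction vanishes with probability at least $\delta^\gamma$. It is at most $\delta$ with probability at least $1/4\ge(2\omega)^\gamma$, and it is always at most $2\omega$. These three facts imply (3).

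Let $\phi_a$ be the density of $n$ independent $\mathcal N(0,1+a)$ variables. Direct integration gives

$$
\int\frac{\phi_a\phi_{a'}}{\phi_0}=(1-aa')^{-n/2}=\sum_{r\ge0}\beta_r(aa')^r,\qquad\beta_r\ge0.
$$

Put $f_i=\int\phi_a\,d\nu_i(a)$ for $i=0,1$. Since $f_0\ge\phi_0/2$ and the first $J$ moments agree,

$$
\begin{aligned}
\int\frac{(f_1-f_0)^2}{f_0}
&\le2\sum_{r>J}\beta_r(2\omega^r)^2
\le2\cdot4^{-J}(1-4\omega^2)^{-n/2}\\
&\le2\cdot4^{-J}e^{4n\omega^2}\le2e^{-J}\le\xi.
\end{aligned}
$$

Here we used $n\omega^2\le J/16$. The coordinates are independent, so (14) follows.

It remains to evaluate $\delta$. With $\bar n=\max\{n,L\}$, we have $b\asymp\bar n^{-1/2}L^{-3/2}$ and $b\le1/4$. Hence $\log(1/b)\gtrsim\log(e\bar n)$. If $\bar n<N^{4/\gamma}$, then $\log(e\bar n)\lesssim J$, so also $\omega=bJ^2\gtrsim b\log^2(e\bar n)$. Thus $\delta\gtrsim b\log^2(e\bar n)$, which is the order of the second term of $\rho_G$. If $\bar n\ge N^{4/\gamma}$, that term is $\lesssim\bar n^{-1/4}\le N^{-1/\gamma}$, and Step 1 suffices.

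This proves all the Gaussian lower bounds, and those for $\mathcal F$ when $n\ge L$.

*Step 3: exact nonidentifiability.* We need laws that are affine in a parameter and also respect the additive model (1). For $0<h<1$, let $\zeta_h$ be standard Laplace with probability $h$ and zero otherwise. Its variance is $2h$, its fourth cumulant is $24h-12h^2\le12$, and its characteristic function is

$$
\varphi_h(y)=\frac{1+(1-h)y^2}{1+y^2}.
$$

For $h\ge h_0$,

$$
\frac{\varphi_h(y)}{\varphi_{h_0}(y)}=\frac{1-h}{1-h_0}+\frac{h-h_0}{1-h_0}\cdot\frac1{1+(1-h_0)y^2}.
$$

This is the characteristic function of a mixture of zero and a centered Laplace variable. Hence $\zeta_h$ is distributed as $\zeta_{h_0}$ plus independent centered noise. (This is a form of the classical self-decomposability of the Laplace law.)

Apply Lemma 4 with $J=n$ and $\omega=\omega_0$. Fix $\sigma=\min\{1/2,((\kappa-3)/48)^{1/4}\}$. Let the first coordinate of $x_j$ be distributed as $X+\sigma\zeta_{1/2+a}$, where $X\sim\mathcal N(0,1/2)$ is independent of the second term. The other coordinates are independent standard normal variables and belong to $u$. The parameter $a$ is drawn once per subject.

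In model $0$, take $a\sim\nu_0$ and $u(1)=X+\sigma\zeta_{1/2}$. In model $1$, take $a\sim\nu_1$ and $u(1)=X+\sigma\zeta_{1/2-\delta}$. Both models have the form (1), with $\|\Sigma_u\|\le1$. Their noise covariances are $2\sigma^2\le1$ times those of Step 2 with $D=1$ and the present $\nu_0,\nu_1$, so (3) holds on $\mathcal S$. The fourth cumulant of $q^Tx_j$ is at most

$$
12\sigma^4q(1)^4\le48\sigma^4(q^T\Sigma_{x_j}q)^2,
$$

so (2) holds as well.

Given $a$, the probability of any event for a subject's $n$ samples is a polynomial in $a$ of degree at most $n$. The two models therefore give *identical* data distributions for every $m$. Yet their common covariances differ in the first diagonal entry by

$$
2\sigma^2\delta\gtrsim\log^2(en)/n^2.
$$

Both models lie in $\mathcal F(\mathcal S)\subseteq\mathcal F(\mathcal E)$. Together with Step 1, this settles $n<L$ and completes Theorem 1.

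Finally, if $n_m\not\to\infty$, then $n_m$ equals some finite $n$ along a subsequence. No estimator is consistent at both of the corresponding models, which completes Theorem 2. ∎

## 5. Comparison with the greedy estimator

The estimator of Zhitnikov et al. (2018) first selects the smallest eigenvalue among all input matrices, together with its eigenvector. This pair is an eigenpair of its output. That property alone prevents it from attaining the rates of Theorem 1.

**Proposition 1.** *Let $m\ge4$ and $c_0\le1/2$. In each case below, there is a model in $\mathcal G(\mathcal S)$ for which the greedy estimator has at least the stated operator error with probability at least $1/2$.*

1. *For $d=2$ and known covariances, the error is at least $(4m)^{-1/(2\gamma)}/5$.*
2. *For $d=1$ and inputs $\bar Y_j$, the error is at least $a=\min\{1/2,\sqrt{\log(m/4)/n}\}$.*

*Proof.* For the first claim, put $\delta=(4m)^{-1/\gamma}$, $z=(\sqrt\delta,1)^T$ and $\Sigma_u=\operatorname{diag}(0,1)$. Let $\Sigma_{v_j}$ be $0$, $\delta I$ or $zz^T$, with probabilities $\delta^\gamma$, $1/2-\delta^\gamma$ and $1/2$. Then (3) holds. With probability at least $3/4-2^{-m}\ge1/2$, the first value never occurs and the third does.

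The matrix $\Sigma_u+zz^T$ has determinant $\delta$ and largest eigenvalue at least $2$. Its smallest eigenvalue $\lambda$ is thus at most $\delta/2$, and it is selected on this event. The unit eigenvector $q$ satisfies $|q(2)/q(1)|=\sqrt\delta/(2-\lambda)$, so $|q(2)|\ge\sqrt{\delta/5}$. The error is at least

$$
\|(\lambda I-\Sigma_u)q\|\ge(1-\lambda)|q(2)|\ge\sqrt\delta/5.
$$

For the second claim, take $u\sim\mathcal N(0,1)$ and $v_j=0$. The output is $\min_j\bar Y_j$. The event $\bar Y_j\le1-a$ has probability at least $1/2$ under $\phi_{-a}$, since a chi-square median lies below the mean. By Cauchy–Schwarz and $\int\phi_{-a}^2/\phi_0=(1-a^2)^{-n/2}$, its probability under $\phi_0$ is at least

$$
\tfrac14(1-a^2)^{n/2}\ge\tfrac14e^{-na^2}\ge1/m.
$$

It therefore occurs for some subject with probability at least $1-1/e$. ∎

With known covariances, the greedy estimator thus loses at least half of the optimal exponent $1/\gamma$ in the worst case. With sample covariances, it can be consistent only if $n/\log m\to\infty$. Theorem 2 needs only $n\to\infty$, or $n\ge1$ for Gaussian subjects.

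## 6. Conclusion

We extended group consistency to unbounded noise and finitely many samples per subject, and determined the minimax rate for both the nonparametric and the Gaussian model. The entrywise rate is sharp in $m$, $n$ and $d$, including logarithmic factors, and is attained without knowledge of the diversity parameters. The operator-norm rate is sharp in $m$ and $n$ for each fixed $d$, but (8) does not settle its dependence on $d$ in every regime. Our results are theoretical, and the constants in Algorithm 1 were chosen for simple proofs rather than practical performance.

## References

Belomestny, D., Trabs, M., and Tsybakov, A. B. Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli*, 25, 2019. arXiv:1710.10870.

Brunel, V.-E., Klusowski, J. M., and Yang, D. Estimation of convex supports from noisy measurements. *Bernoulli*, 27, 2021. arXiv:1804.09879.

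Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

Goldenshluger, A. and Tsybakov, A. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68, 2004.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4, 2003.

Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. In *NeurIPS*, 2017.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

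Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

Zhitnikov, A., Mulayoff, R., and Michaeli, T. Revealing common statistical behaviors in heterogeneous populations. In *ICML*, PMLR 80, 2018.
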